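# The Exact I/O Cost of Gaussian Ridge Regression by Matrix–Vector Products on a Limited-Memory Accelerator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data must be moved onto a limited-memory accelerator to train a ridge regression model on a Gaussian data matrix. The accelerator holds a fraction $\nu<1$ of the $n$ columns and multiplies by those columns. The host multiplies by the transpose of the whole matrix, so all duality gaps are available for free. We allow every adaptive, randomized scheme that uses $o(n)$ such products, and charge only for column loads. In the limit $n\to\infty$ followed by accuracy $\varepsilon\to0$, the optimal number of loads is $(C+o(1))\,n\log(1/\varepsilon)$. We find $C$ exactly for every regularizer, aspect ratio and memory fraction. For large condition number $\kappa$ it is asymptotic to $(1-\nu)^2\sqrt\kappa/24$. Selection by fresh duality gaps, evaluated at a corrected dual point, attains the optimum. In this model, the best adaptive scheme saves less than a factor of three over the best schedule fixed in advance, and the constant three is sharp.

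## 1 Introduction

When a training set does not fit on an accelerator, the time spent copying it can dominate the time spent computing. Consider a host $\mathcal A$ that stores a data matrix with $n$ columns, and a faster unit $\mathcal B$ with room for $m$ of them. A training scheme has to decide, again and again, which columns $\mathcal B$ should hold.

Dünner, Parnell and Jaggi [1] let $\mathcal A$ make this decision from coordinate-wise duality gaps. For strongly convex problems their scheme, DuHL, rests on a bound of order $\rho^{-1}(n/m)\,\kappa\log(1/\varepsilon)$ rounds, where $\kappa$ is a condition number. The factor $\rho$ compares the average gap in the selected block with the overall average. Selecting the largest gaps gives $1\le\rho\le n/m$. Their analysis leaves open whether a large gain can persist throughout training. It also leaves open what momentum, look-ahead or a different importance measure could add.

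This leads to our question: *how many columns must any scheme load, and how much of that cost can adaptive selection save?*

We answer it exactly for ridge regression on large Gaussian matrices at high accuracy, for schemes that access the data through $o(n)$ matrix–vector products divided between the two units as in DuHL. Within this model we assume nothing about the selection rule or the form of the updates.

**Related Work.** The standard way to cope with limited memory is to load blocks in sequence [2]. Greedy selection can improve on random selection [3], and has been combined with momentum [4]. The lower bounds for accelerated coordinate descent in [5, 6] concern randomly sampled coordinates and iterates confined to a span. They do not cover selection from the full gradient.

For general randomized algorithms, Dereziński, Epperly and Meyer [7] and Shamir [8] proved that positive definite systems require $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix–vector products, sharpening [9]. These are the closest lower bounds we know. They count products, so they give no factor $n/m$ in the number of rounds. They also do not limit the progress made by many products on one resident block. Our bound does both, and has the exact constant. Unlike theirs, it is asymptotic in the dimension.

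Our algorithm is a form of approximate message passing, and we use the Gaussian conditioning method of that field [10]. Rossetti, Nazer and Reeves [11] analyze message passing with partial updates, and observe for a spiked model that round-robin updates can need fewer multiplications than full ones. Updating the largest residual first is the idea behind residual belief propagation [12].

The number three comes from event-triggered control. Åström and Bernhardsson [13] showed that sampling a Brownian motion at threshold crossings is three times as efficient as sampling it periodically. Symmetric thresholds remain optimal when the absence of a sample carries information [14, 15, 16], and we borrow the rearrangement argument of [14, 15]. What we add is a proof that every training scheme in our model must solve such a sampling problem, and that solving it suffices.

**Contributions.** All results are for the model and limit just described, with $m/n\to\nu\in(0,1)$.

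- We prove a lower bound on column loads for all schemes, and a larger one for schemes whose resident sets are fixed in advance (Theorem 1).
- We match both bounds, including their constants, with one algorithm run under two selection rules (Theorem 2).
- We deduce that adaptive selection saves less than a factor of three. For fixed $\nu$ and $\kappa$ bounded away from one, every scheme needs $\Omega((n/m)\sqrt\kappa\log(1/\varepsilon))$ rounds (Corollary 3). So the factor $\kappa$ in [1] can be reduced to $\sqrt\kappa$, but no selection rule then removes the factor $n/m$.

## 2 Learning Problem

We minimize
$$\mathcal O(\alpha)=\tfrac12\|A\alpha-b\|^2+\tfrac\lambda2\|\alpha\|^2,\qquad \alpha\in\mathbb R^n, \tag{1}$$
where $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$. The minimum value is $\mathcal O^\star$.

**Assumption 1 (Gaussian Data).** The entries of $A$ are independent $N(0,1/d)$, and $b$ is a known deterministic unit vector. The regularizer $\lambda>0$ is fixed. As $n\to\infty$, we have $n/d\to s^2$ with $s\in(0,\infty)$, and $m/n\to\nu\in(0,1)$.

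Define
$$\kappa=\frac{\lambda+(1+s)^2}{\lambda+(1-s)^2},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \beta_0=q^{-2}-1,\qquad \beta=\frac{\beta_0}{1-\nu}.$$
Here $\kappa$ is the limiting condition number of the Hessian on the row space of $A$. We have $s(q+1/q)=1+\lambda+s^2$ and $q<\min(s,1/s)$. Consequently
$$\chi:=s/q-s^2=1+\lambda-sq>0. \tag{2}$$

**Duality Gap.** For any dual point $w\in\mathbb R^d$, the Fenchel gap of (1) equals
$$\tfrac12\|A\alpha-b-w\|^2+\sum_i \operatorname{gap}_i(\alpha;w),\qquad \operatorname{gap}_i(\alpha;w)=\frac{(a_i^\top w+\lambda\alpha_i)^2}{2\lambda}.$$
DuHL takes $w=A\alpha-b$. A single product $A^\top w$ yields all $n$ coordinate gaps.

**Notation.** The vector $x_{[P]}$ agrees with $x$ on $P\subseteq[n]$ and vanishes elsewhere. We write $\mathbb R^P$ for the vectors supported on $P$. The projections onto a subspace $\mathcal V$ and its complement are $\Pi_{\mathcal V}$ and $\Pi_{\mathcal V}^\perp$. Matrix norms are operator norms. For random quantities, $o(1)$ means convergence to zero in probability as $n\to\infty$.

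## 3 Limits of Heterogeneous Training

### 3.1 Scheme Description

**Assumption 2 (Division of Work).** A scheme performs $N=N(n)=o(n)$ steps. In step $k$ it chooses a resident set $P_k\subseteq[n]$ with $|P_k|\le m$ and obtains one product. This is either

- $Ax$ for a vector $x\in\mathbb R^{P_k}$, computed on $\mathcal B$, or
- $A^\top w$ for an arbitrary $w\in\mathbb R^d$, computed on $\mathcal A$.

Its choices, and its output $\hat\alpha\in\mathbb R^n$, are arbitrary measurable functions of earlier answers and an independent random seed.

**Definition 1 (I/O Cost).** The number of *loads* is $L=\sum_{k=1}^N|P_k\setminus P_{k-1}|$, where $P_0=\emptyset$. A *round* is a maximal run of steps with the same resident set. A scheme is *oblivious* if the sequence $(P_k)$ depends only on the seed.

The model contains DuHL, with fresh or stale gaps, whenever the local solver works through products. For example, a bounded number of conjugate gradient steps gives a $\theta$-approximate update in the sense of [1], for any fixed $\theta<1$. The model also permits momentum, unlimited storage of past answers, and a number of local iterations that grows with $n$.

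It does not contain local solvers that read the resident columns one by one, such as the GPU coordinate solver used in the experiments of [1]. Nor does it let the host compute $Ax$. Some bound on $N$ is necessary, since $d$ host products reveal $A$ without any load.

### 3.2 Complexity Analysis

For $a\ge0$, define
$$\tau_{\rm ad}(a)=\int_0^a\!\!\int_0^1e^{-x(1-t^2)/2}\,dt\,dx,\qquad \tau_{\rm ob}(a)=\log(1+a).$$
Both functions are increasing and strictly concave, with $\tau(0)=0$, $\tau'(0)=1$ and $\tau'(\infty)=0$. Hence $a/\tau(a)$ increases from $1$ to $\infty$. For $\bullet\in\{\rm ad,ob\}$, let $a_\bullet>0$ and $C_\bullet$ be given by
$$a_\bullet=(1+\beta)\,\tau_\bullet(a_\bullet),\qquad C_\bullet=\frac{1-\nu}{\tau_\bullet(a_\bullet)}. \tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, let $c<C_{\rm ad}$. There is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$ and every sequence of schemes,*
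$$\Pr\big[\mathcal O(\hat\alpha)-\mathcal O^\star\le\varepsilon\ \text{ and }\ L\le c\,n\log(1/\varepsilon)\big]\longrightarrow0 .$$
*For oblivious schemes the same holds for every $c<C_{\rm ob}$.*

The proof has two parts. First, each product exposes a fresh Gaussian vector, and an accurate output must be close to a weighted sum of these vectors. The partial sums form a random walk in $\mathbb R^n$. An identity for the objective forces the span of the accelerator's query vectors to stay close to this walk at all times.

Second, that span can learn a coordinate of the walk only while the corresponding column is resident. This leaves $n$ sampling problems with a shared budget, which we bound by optimal stopping. The scheme may choose the weights of the walk after seeing all answers, so the bound must hold for all weights at once.

## 4 An Optimal Gap-Based Scheme

The optimal scheme keeps a fixed set $P^\circ$ of $\lfloor\nu'n\rfloor$ columns resident, with $\nu'$ slightly below $\nu$. It uses the remaining memory to exchange a small fraction $\delta$ of the other columns.

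> **Algorithm 1**
>
> Initialize $\alpha=0$, $w=-(1-sq)b$ and $\mathcal U=\operatorname{span}(b)$. For $t=1,2,\dots$:
>
> 1. On $\mathcal A$, compute $z=-(A^\top w+\lambda\alpha)/\chi$.
> 2. Let $P$ consist of $P^\circ$ and one of the following sets.
>    - *Gap rule:* the $\lfloor\delta(n-|P^\circ|)\rfloor$ indices outside $P^\circ$ with the largest $\operatorname{gap}_i(\alpha;w)$, that is, the largest $|z_i|$.
>    - *Sequential rule:* the next of $K=1/\delta$ fixed groups, of equal size up to rounding, that partition $[n]\setminus P^\circ$. The groups are taken cyclically.
> 3. On $\mathcal B$, compute $Az_{[P]}$. Put $\tilde u=\Pi^\perp_{\mathcal U}Az_{[P]}$.
> 4. Set $\alpha\leftarrow\alpha+z_{[P]}$, $\ w\leftarrow w+(1-sq)\tilde u$ and $\mathcal U\leftarrow\mathcal U+\operatorname{span}(\tilde u)$.

The gap rule is the selection rule of [1] applied to the unpinned columns, at a different dual point. It uses fresh gaps in every iteration.

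**Theorem 2.** *Under Assumption 1, let $c>C_{\rm ad}$. There are $\nu',\delta,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, Algorithm 1 with the gap rule, stopped after a suitable number $O(\log(1/\varepsilon))$ of iterations, satisfies Assumption 2 for large $n$ and*
$$\Pr\big[\mathcal O(\alpha)-\mathcal O^\star\le\varepsilon\ \text{ and }\ L\le c\,n\log(1/\varepsilon)\big]\longrightarrow1 .$$
*With the sequential rule, which is oblivious, the same holds for every $c>C_{\rm ob}$.*

Thus $C_{\rm ad}$ and $C_{\rm ob}$ are the exact I/O costs of the two classes of schemes.

## 5 Comparison with Reference Schemes

**Corollary 3.** *Under Assumptions 1 and 2,*
$$1<\frac{C_{\rm ob}}{C_{\rm ad}}<3\qquad\text{and}\qquad C_{\rm ad}>c_0:=\frac{(1-\nu)^2(\sqrt\kappa-1)^2}{24\sqrt\kappa}.$$
*For fixed $\nu$ and $\kappa\to\infty$, we have $C_{\rm ob}/C_{\rm ad}\to3$ and $C_{\rm ad}/c_0\to1$. For each sufficiently small fixed $\varepsilon$, a scheme with at most $c_0\,(n/m)\log(1/\varepsilon)$ rounds reaches accuracy $\varepsilon$ with probability tending to zero.*

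The table gives the loads, in units of $n\log(1/\varepsilon)$, to leading order for large $\kappa$.

| Scheme | Loads |
|---|---|
| Conjugate gradients, reloading all columns in each iteration (classical upper bound) | $\sqrt\kappa/4$ |
| Best oblivious scheme | $(1-\nu)^2\sqrt\kappa/8$ |
| Best scheme | $(1-\nu)^2\sqrt\kappa/24$ |

Conjugate gradients needs $\lceil n/m\rceil$ rounds per iteration. The round bound therefore has the right order when $\nu$ is bounded away from one and $\kappa\ge2$.

For $s=1$ we have $\kappa=1+4/\lambda$, and $\|A_{[P]}\|^2$ lies between $1-o(1)$ and $4+o(1)$. So $\kappa$ agrees, up to a constant factor, with the condition number in [1, Theorem 1].

## 6 Conclusion

For Gaussian ridge regression by matrix–vector products, the asymptotic I/O cost is determined by a one-dimensional sampling problem. Duality gaps are an optimal selection criterion there, but adaptive selection is worth less than a factor of three. This does not conflict with the larger gains reported in [1], which were measured on non-Gaussian data, partly for sparse models, and against unaccelerated baselines. We have not determined the exact constant for rounds, or the cost when the host can refresh only some of the gaps.

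# Appendix

Appendix A expresses the objective in terms of independent Gaussian vectors. Appendix B bounds how well a sparsely updated subspace can track a random walk. Appendices C, D and E prove Theorem 1, Theorem 2 and Corollary 3.

## A Key Lemmas

### A.1 Gaussian Representation

Add to the scheme a step $0$, which computes $A^\top b$, and an uncharged step $N+1$, which computes $A\hat\alpha$. Let $\mathcal V_k$ be the span of the vectors multiplied by $A$ up to step $k$. If step $k$ enlarges this span, let $v_k$ be the normalized component of the new vector orthogonal to $\mathcal V_{k-1}$. Otherwise put $v_k=0$. In particular $v_0=0$.

We also define orthonormal vectors $u_0=b,u_1,\dots$, and write $\mathcal U_k$ for the span of $u_0,\dots,u_k$.

- If $v_k\ne0$, define $u_k$ and $\gamma_k>0$ by $\Pi^\perp_{\mathcal U_{k-1}}Av_k=\gamma_ku_k$.
- If $v_k=0$, put $\gamma_k=1$ and choose $u_k$ from the history. If the step computes $A^\top w$, choose it so that $w\in\mathcal U_k$.

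After step $k$ we reveal $u_k$, $\gamma_k$ and $A^\top u_k$. Since $A\mathcal V_k\subseteq\mathcal U_k$, these determine all answers. The scheme may use everything revealed. Let $U$ and $V$ have columns $u_k$ and $v_k$, for $0\le k\le N+1$.

**Lemma 4.** *On an enlarged probability space there is a filtration $(\mathcal F_k)_{k\ge-1}$, containing the seed and the revealed history, with the following property. There are $\mathcal F_k$-measurable vectors $g_k\sim N(0,I_n)$, each independent of $\mathcal F_{k-1}$, such that*
$$\|H^\top H-I\|+\|\Gamma\|+\|A^\top U-V-sH\|+\max_k|\gamma_k-1|=o(1).$$
*Here $H$ has columns $h_k=g_k/\sqrt n$, and $\Gamma_{jk}=\langle v_j,h_k\rangle\mathbf 1\{j\le k\}$.*

*Proof.* We use the following induction hypothesis. Given $\mathcal F_{k-1}$, the block $\Pi^\perp_{\mathcal U_{k-1}}A\,\Pi^\perp_{\mathcal V_{k-1}}$ is distributed as the same block of an independent copy of $A$, and the rest of $A$ is known.

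The vector $v_k$ is $\mathcal F_{k-1}$-measurable. If it is nonzero, the product $Av_k$ exposes one column of this block, so $d\gamma_k^2$ is chi-square with $d-k$ degrees of freedom. In either case $A^\top u_k$ then exposes one row of what remains. Since $u_k\perp A\mathcal V_{k-1}$,
$$A^\top u_k=\gamma_kv_k+d^{-1/2}\,\Pi^\perp_{\mathcal V_k}g_k .$$
Here we have completed the exposed row to a standard Gaussian vector $g_k$ with independent auxiliary randomness. The unexposed block remains independent, which completes the induction. In matrix form,
$$A^\top U=V\operatorname{diag}(\gamma_k)+\sqrt{n/d}\,(H-V\Gamma).$$

Chi-square tail bounds give $\max_k|\gamma_k-1|=o(1)$. The matrix $H$ is Gaussian with $o(n)$ columns, so $\|H^\top H-I\|=o(1)$. For fixed unit vectors $x,y$, the sum
$$x^\top\Gamma y=\sum_ky_k\Big\langle\sum_{j\le k}x_jv_j,\;h_k\Big\rangle$$
has conditionally centered Gaussian increments of total variance at most $1/n$. It is therefore sub-Gaussian with that variance proxy. A union bound over two $1/4$-nets, each of size at most $9^{N+2}$, gives $\|\Gamma\|=o(1)$. ∎

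### A.2 An Identity for the Suboptimality

**Lemma 5.** *Uniformly over $x\in\mathcal V_{N+1}$ in any fixed ball, with $y=V^\top x$, $p=H^\top x$ and $e_0=(1,0,\dots,0)$,*
$$2\big(\mathcal O(x)-\mathcal O^\star\big)=\frac sq\,\|p+qy-qe_0\|^2+\chi\,\|x-Hp\|^2+o(1).$$

*Proof.* Both $Ax$ and $b$ lie in $\mathcal U_{N+1}$, and $\|x\|=\|y\|$. Lemma 4 gives
$$2\mathcal O(x)=\|y+sp-e_0\|^2+\lambda\|y\|^2+o(1),\qquad \|x-Hp\|^2=\|y\|^2-\|p\|^2+o(1).$$
Expanding the squares, and using $y_0=0$ and (2), we get
$$\|y+sp-e_0\|^2+\lambda\|y\|^2=1-sq+\frac sq\|p+qy-qe_0\|^2+\chi\big(\|y\|^2-\|p\|^2\big).$$

It remains to identify $2\mathcal O^\star=\lambda\, b^\top(AA^\top+\lambda I)^{-1}b$. By rotation invariance and the Marchenko–Pastur theorem [17], this converges in probability to $\lambda G$, where $G$ is the positive solution of $\lambda G+s^2G/(1+G)=1$. That solution is $G=q/(s-q)$, so $\lambda G=1-sq$. ∎

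### A.3 A Scalar Chain

For $\Delta>0$ and independent standard normal variables $\xi_t$, let
$$Z_0=0,\qquad Z_t=e^{\Delta/2}Z_{t-1}+\sqrt{e^\Delta-1}\,\xi_t. \tag{4}$$
This is the diffusion with generator $\frac12\partial^2+\frac12x\partial$, sampled at multiples of $\Delta$.

The function $D(x)=x\tau_{\rm ad}'(x^2)=e^{-x^2/2}\int_0^xe^{y^2/2}dy$ is bounded and satisfies $D'+xD=1$. Hence the generator maps $\tau_{\rm ad}(x^2)$ to $1$, and $\tau_{\rm ad}(Z_t^2)-t\Delta$ is a martingale. So is $Z_t^2-(e^\Delta-1)\sum_{l<t}(1+Z_l^2)$. Optional stopping gives
$$\mathbb E\,\tau_{\rm ad}(Z_T^2)=\Delta\,\mathbb ET,\qquad \mathbb EZ_T^2=(e^\Delta-1)\,\mathbb E\sum_{t=0}^{T-1}(1+Z_t^2). \tag{5}$$
This holds for bounded stopping times $T$. It also holds for the exit time from a bounded interval, which has geometric tails.

## B Tracking a Random Walk

We say that an event is *overwhelming* if it has probability at least $1-e^{-c'n}$ for all large $n$. The constant $c'>0$ and the threshold for $n$ may depend only on the fixed parameters and on the sequence $N(n)$. An intersection of $e^{o(n)}$ overwhelming events is overwhelming.

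**Lemma 6.** *Fix $S_0,\Delta,r,\eta>0$ and $J\ge1$, and put $S_j=S_0e^{-j\Delta}$. Let the following be adapted to a filtration $(\mathcal G_j)_{0\le j\le J}$:*

- *vectors $X_j\in\mathbb R^n$ such that $X_j-X_{j-1}\sim N(0,(S_{j-1}-S_j)I)$ is independent of $\mathcal G_{j-1}$;*
- *sets $R_j,Q_j\subseteq[n]$ with $R_{j-1}\cup R_j\subseteq Q_j$ for $j\ge1$;*
- *subspaces $\mathcal W_j$ of dimension at most $N=o(n)$, with $\mathcal W_j\subseteq\mathcal W_{j-1}+\mathbb R^{Q_j}$.*

*Define*
$$\Lambda=\sup_{a\ge0}\Big[\frac{(1+r)\tau(a)}{\Delta}-\frac a{e^\Delta-1}\Big]\ge0$$
*with $\tau=\tau_{\rm ad}$. Then the following event is overwhelming:*
$$\sum_{j=1}^J\Big[r(n-|Q_j|)-(1+\eta)\frac{\operatorname{dist}(X_j,\mathcal W_j)^2}{S_j}\Big]\le\Lambda\Big(n+\sum_{j=1}^J|Q_j\setminus R_j|\Big)+\eta n. \tag{6}$$
*If all the sets are deterministic, the same holds with $\tau=\tau_{\rm ob}$.*

*Proof.* Let $\ell(i,j)$ be the largest $\ell\in\{1,\dots,j\}$ with $i\in Q_\ell$, or $0$ if there is none. Write $Y^{\ell j}=X_j-X_\ell$.

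*Step 1: reduction to predictions made in advance.* Let $\ell<j$. Outside $Q_{\ell+1}\cup\dots\cup Q_j$, the vector $\Pi_{\mathcal W_j}X_j$ agrees with some element of $\mathcal W_\ell$. Write that element as $X_\ell+\hat o^{\ell j}$. Then
$$\operatorname{dist}(X_j,\mathcal W_j)^2\ge\sum_{i\notin Q_j}\big(Y_i^{\ell j}-\hat o_i^{\ell j}\big)^2,\qquad \ell=\ell(i,j).$$
The offset $\hat o^{\ell j}$ may depend on the future. However, it lies in the $\mathcal G_\ell$-measurable affine space $\mathcal W_\ell-X_\ell$.

Round each entry of $\hat o^{\ell j}$ to the nearest point of $\zeta\mathbb Z\cap[-M,M]$, where $M$ is a multiple of $\zeta$. Call the result $o^{\ell j}$. Entrywise,
$$|Y-o|\le|Y-\hat o|+\zeta+(|Y|-M)_+ .$$
Fix $\zeta$ small and $M$ large. By concentration for independent sub-exponential variables, the event
$$(1+1/\eta)\sum_{\ell<j}\sum_i\big(\zeta+(|Y_i^{\ell j}|-M)_+\big)^2/S_j\le\eta n/2$$
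is overwhelming. On this event, the inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ bounds the left side of (6) by $\sum_j\Xi_j+\eta n/2$, where
$$\Xi_j=\sum_{i\notin Q_j}\Big[r-\big(Y_i^{\ell j}-o_i^{\ell j}\big)^2/S_j\Big],\qquad \ell=\ell(i,j).$$

The rounded vector is determined by membership in $M'=2Mn/\zeta$ half-spaces of an affine space of dimension at most $N$. These half-spaces form at most $\sum_{k\le N}\binom{M'}k=e^{o(n)}$ cells. So $o^{\ell j}$ belongs to a $\mathcal G_\ell$-measurable list of length $e^{o(n)}$.

There are at most $J^2$ lists, and we take a union bound over the positions in all of them. We may therefore assume that every $o^{\ell j}$ is $\mathcal G_\ell$-measurable. It remains to show that the following event is overwhelming:
$$\sum_j\Xi_j\le\Lambda\Big(n+\sum_j|Q_j\setminus R_j|\Big)+\eta n/2. \tag{7}$$

*Step 2: one coordinate.* Fix $\ell$ and real offsets $o_{\ell+1},\dots,o_J$. Let $\varphi_j$ be the $N(0,S_{j-1}-S_j)$ density. For $j=J,\dots,\ell+1$, define
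$$F_J=0,\qquad G_j(y)=\big(r-(y-o_j)^2/S_j+F_j(y)\big)_+,\qquad F_{j-1}=\varphi_j*G_j .$$
These functions are continuous and integrable, with values in $[0,rJ]$. We claim that
$$F_\ell(0)\le\Lambda. \tag{8}$$

First take all offsets to be zero, and denote the resulting functions by $F_j^0,G_j^0$. They are even and nonincreasing in $|y|$. The normalized walk $Y_i^{\ell,\ell+t}/\sqrt{S_{\ell+t}}$ is the chain (4). By dynamic programming,
$$F^0_\ell(0)=\mathbb E\sum_{t=1}^{T-1}(r-Z_t^2)$$
for some stopping time $1\le T\le J-\ell+1$. Add the positive term for $t=0$ and apply (5):
$$F_\ell^0(0)\le\mathbb E\Big[\frac{(1+r)\tau_{\rm ad}(Z_T^2)}\Delta-\frac{Z_T^2}{e^\Delta-1}\Big]\le\Lambda .$$

For general offsets we use rearrangement, following [14, 15]. For a set $\Omega$ of finite measure, let $\Omega^*$ be the centered interval of the same measure. Write $f\prec f^0$ if $\int_\Omega f\le\int_{\Omega^*}f^0$ for all such $\Omega$. We show by backward induction that $F_j\prec F_j^0$.

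Suppose this holds for $j$, and put $\Omega'=\Omega\cap\{G_j>0\}$. Then
$$\int_\Omega G_j=\int_{\Omega'}\Big(r-\frac{(y-o_j)^2}{S_j}+F_j\Big)\le\int_{\Omega'^*}\Big(r-\frac{y^2}{S_j}+F_j^0\Big)\le\int_{\Omega^*}G_j^0 .$$
So $G_j\prec G_j^0$.

Riesz's inequality [18] states that replacing three nonnegative functions by their symmetric decreasing rearrangements does not decrease $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$. With $G_j^*$ denoting the rearrangement of $G_j$, it gives
$$\int_\Omega F_{j-1}\le\int G_j^*\,(\varphi_j*\mathbf 1_{\Omega^*})\le\int G_j^0\,(\varphi_j*\mathbf 1_{\Omega^*})=\int_{\Omega^*}F^0_{j-1}.$$
The middle inequality holds because $\varphi_j*\mathbf 1_{\Omega^*}$ is a mixture of indicators of centered intervals. This completes the induction. Shrinking $\Omega$ to the origin gives $F_\ell(0)\le F_\ell^0(0)$, which proves (8).

*Step 3: all coordinates.* Let $F_j^{\ell i},G_j^{\ell i}$ be the functions built from the offsets $(o_i^{\ell j})_{j>\ell}$. They are $\mathcal G_\ell$-measurable. Put
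$$\Phi_j=\sum_{i\notin R_j}F_j^{\ell i}(Y_i^{\ell j})\quad\text{with }\ell=\ell(i,j),$$
$$\Psi_j=\sum_{i\notin R_{j-1}}G_j^{\ell i}(Y_i^{\ell j})\quad\text{with }\ell=\ell(i,j-1).$$
Given $\mathcal G_{j-1}$, the terms of $\Psi_j$ are independent and bounded, and their sum has mean $\Phi_{j-1}$. By Hoeffding's inequality, the event that $\Psi_j\le\Phi_{j-1}+\eta n/(2J)$ for all $j$ is overwhelming.

An index $i\notin Q_j$ lies outside $R_{j-1}\cup R_j$. Its contribution to $\Xi_j+\Phi_j$ is at most its contribution to $\Psi_j$, by the definition of $G_j$. An index in $Q_j\setminus R_j$ contributes $F_j^{ji}(0)\le\Lambda$. All terms of $\Psi_j$ are nonnegative, so
$$\Xi_j+\Phi_j\le\Psi_j+\Lambda|Q_j\setminus R_j| .$$
Summing over $j$, with $\Phi_0\le\Lambda n$ and $\Phi_J=0$, proves (7).

*Step 4: deterministic sets.* In this case each set $I_{\ell j}=\{i\notin Q_j:\ell(i,j)=\ell\}$ is deterministic. Given $\mathcal G_\ell$, the sum $\sum_{i\in I_{\ell j}}(Y_i^{\ell j}-o_i^{\ell j})^2$ is a scaled noncentral chi-square variable, and it stochastically dominates the central one. So, on an overwhelming event, $\sum_j\Xi_j$ exceeds
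$$\sum_j\sum_{i\notin Q_j}\big[r-(e^{(j-\ell(i,j))\Delta}-1)\big]$$
by at most $\eta n/2$.

Group the terms by $i$ and $\ell$. A group with $T-1$ terms contributes at most
$$\sum_{t=0}^{T-1}(1+r-e^{t\Delta})=(1+r)T-\frac{e^{T\Delta}-1}{e^\Delta-1}\le\Lambda,$$
as one sees by taking $a=e^{T\Delta}-1$ and $\tau=\tau_{\rm ob}$. Each nonempty group has $\ell=0$ or $i\in Q_\ell\setminus Q_{\ell+1}\subseteq Q_\ell\setminus R_\ell$. Counting the groups proves (7). ∎

## C Proof of Theorem 1

Write $\tau$, $a_\star$ and $C$ for the function and constants in (3) that belong to the class of schemes considered. For oblivious schemes, condition on the seed.

*Step 1: an accurate output forces tracking.* Suppose $\mathcal O(\hat\alpha)-\mathcal O^\star\le\varepsilon\le1/2$. Since $\mathcal O^\star\le1/2$, we have $\|\hat\alpha\|^2\le2/\lambda$. We work on an event of probability tending to one on which the error terms of Lemmas 4 and 5 are negligible compared with $\varepsilon$. Implied constants in this step depend only on $s$ and $\lambda$.

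Since $\hat\alpha\in\mathcal V_{N+1}$, the last entry of $H^\top\hat\alpha$ is $O(\|\Gamma\|)=o(1)$. Fix a deterministic $\sqrt\varepsilon$-net of the ball of radius $2/\sqrt\lambda$ in the subspace $\{p:p_{N+1}=0\}$. It can be chosen with $e^{o(n)}$ points. By Lemma 5, some net point $p$ satisfies, with $y=V^\top\hat\alpha$,
$$\|p+qy-qe_0\|=O(\sqrt\varepsilon),\qquad\|\hat\alpha-Hp\|=O(\sqrt\varepsilon). \tag{9}$$
In particular $p_0=q+O(\sqrt\varepsilon)$. Thus $\|p\|^2>S_0:=q^2/4$ for small $\varepsilon$.

Put $\pi_k=\sum_{l>k}p_l^2$. For $0\le k\le N$, (9) gives
$$\|\Pi^\perp_{\mathcal V_k}Hp\|\le\Big(\sum_{l>k}y_l^2\Big)^{1/2}+O(\sqrt\varepsilon)\le\frac{\sqrt{\pi_k}}q+O(\sqrt\varepsilon).$$
By Lemma 4, uniformly in $k$, the tail $\sum_{l>k}p_lh_l$ has squared norm $\pi_k+o(1)$. Its projection onto $\mathcal V_k$ is $o(1)$, because the relevant inner products form a submatrix of $\Gamma$. Its inner product with $\sum_{l\le k}p_lh_l$ is also $o(1)$. Therefore
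$$\|\Pi^\perp_{\mathcal V_k}Hp\|^2=\operatorname{dist}\Big(\sum_{l\le k}p_lh_l,\mathcal V_k\Big)^2+\pi_k+o(1).$$
Combining the last two displays, for a constant $K_1=K_1(s,\lambda)$,
$$\operatorname{dist}\Big(\sum_{l\le k}p_lh_l,\mathcal V_k\Big)\le\sqrt{\beta_0\pi_k}+K_1\sqrt\varepsilon\qquad(0\le k\le N). \tag{10}$$

*Step 2: a change of time.* Fix $\Delta,r,\eta>0$ and put $S_j=S_0e^{-j\Delta}$. Choose a constant $K_2$ with
$$(1+\eta)\big(\sqrt{\beta_0}+(K_1+1)/\sqrt{K_2}\big)^2\le(1+2\eta)\beta_0 .$$
Let $J$ be the largest integer with $S_J\ge K_2\varepsilon$. Then $J\Delta=\log(1/\varepsilon)-O(1)$.

Adding independent Brownian bridges, write $g_k=B_k(1)$ for standard Brownian motions $B_k$ in $\mathbb R^n$. Now fix any deterministic net point $p$ with $\|p\|^2>S_0$. Let $k_j$ be the least $k\ge0$ with $\pi_k\le S_j$. Then $k_j\le N$, because $\pi_N=0$. Define
$$\theta_j=\frac{\pi_{k_j-1}-S_j}{p_{k_j}^2}\in(0,1],\qquad X_j=\sum_{k<k_j}p_kg_k+p_{k_j}B_{k_j}(\theta_j).$$
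Let $\mathcal G_j$ be generated by $\mathcal F_{k_j-1}$, the paths $B_k$ for $k<k_j$, and the path $B_{k_j}$ up to time $\theta_j$. Put
$$\mathcal W_j=\mathcal V_{k_j},\qquad R_j=P_{k_j},\qquad Q_j=\bigcup_{k_{j-1}\le k\le k_j}P_k .$$
Both $P_k$ and $\mathcal V_k$ are $\mathcal F_{k-1}$-measurable, so the hypotheses of Lemma 6 hold. For an oblivious scheme the sets are deterministic.

Every element of $Q_j\setminus R_{j-1}$ is loaded in one of the steps $k_{j-1}+1,\dots,k_j$. Every element of $Q_j\setminus R_j$ is evicted in one of them. There are no more evictions than loads, so
$$\sum_j|Q_j|\le Jm+L,\qquad\sum_j|Q_j\setminus R_j|\le L. \tag{11}$$

The remainder $\sum_{k\le k_j}p_kg_k-X_j$ is independent of $\mathcal G_j$ and Gaussian, with variance at most $S_0$ in each direction. On an overwhelming event, its component along $\Pi^\perp_{\mathcal W_j}X_j$ has size at most $\sqrt{\varepsilon n}$. On that event,
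$$\operatorname{dist}(X_j,\mathcal W_j)\le\operatorname{dist}\Big(\sum_{k\le k_j}p_kg_k,\mathcal V_{k_j}\Big)+\sqrt{\varepsilon n}. \tag{12}$$

By a union bound, (6) and (12) hold simultaneously for all these net points, with probability tending to one. In particular they hold for the random net point of Step 1. For that point, (10), (12) and $\pi_{k_j}\le S_j$ give
$$(1+\eta)\operatorname{dist}(X_j,\mathcal W_j)^2/S_j\le(1+2\eta)\beta_0\,n .$$
Substitute this and (11) into (6), and divide by $n$:
$$(\Lambda+r)\frac Ln\ge J\big[(1-\nu)r-(1+2\eta)\beta_0\big]-\Lambda-\eta-o(1). \tag{13}$$

*Step 3: choice of the multiplier.* Put $\omega=\Delta/(e^\Delta-1)$, and choose $r$ by $(1+r)\tau'(a_\star)=\omega$. As $\Delta\to0$, we have $r\to r_0=1/\tau'(a_\star)-1$. Strict concavity gives $\tau'(a_\star)<\tau(a_\star)/a_\star=1/(1+\beta)$, so $r_0>\beta$. In particular $r>0$ for small $\Delta$.

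By concavity, the supremum defining $\Lambda$ is attained at $a_\star$. Hence
$$\Delta\Lambda=\tau(a_\star)\big[1+r-\omega(1+\beta)\big]\longrightarrow\tau(a_\star)(r_0-\beta).$$
As $\Delta,\eta\to0$, the coefficient of $\log(1/\varepsilon)$ in the bound (13) on $L/n$ therefore satisfies
$$\frac{(1-\nu)r-(1+2\eta)\beta_0}{\Delta(\Lambda+r)}\longrightarrow\frac{(1-\nu)(r_0-\beta)}{\tau(a_\star)(r_0-\beta)}=C .$$
Given $c<C$, fix $\Delta$ and $\eta$ so that this coefficient exceeds $c$. For all small $\varepsilon$, (13) then gives $L>c\,n\log(1/\varepsilon)$ whenever the output is accurate, outside an event of vanishing probability. ∎

## D Proof of Theorem 2

### D.1 Reduction to a Scalar Recursion

Fix the number of iterations. Let $z^t$ be the value of $-(A^\top w+\lambda\alpha)/\chi$ after iteration $t$, and let $x^t=z^{t-1}_{[P_t]}$ be the update made in iteration $t$. The dual point always lies in $\mathcal U$, so the host products are determined by the revealed vectors $A^\top u_k$. We can thus apply Lemma 4 with one step per iteration.

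Consider a scalar process with a random type. It is *pinned* with probability $\nu'$ and *unpinned* otherwise. Under the sequential rule, an unpinned process also belongs to a uniformly chosen group. Define $\sigma_0=q$, $E_0=q\xi_0$, and
$$D_t=E_{t-1}\mathbf 1\{\text{selected at }t\},\qquad\sigma_t^2=q^2\,\mathbb ED_t^2,\qquad E_t=E_{t-1}-D_t-\sigma_t\xi_t. \tag{14}$$
A pinned process is always selected. Under the sequential rule, an unpinned process is selected when its group is due. Under the gap rule, it is selected when $|E_{t-1}|$ is in the top $\delta$-fraction of its law given that it is unpinned.

All $\sigma_t$ are positive, so $E_t$ has a positive density for each type. Moreover,
$$\mathbb E\,D_lD_t=0\qquad(l<t). \tag{15}$$
Indeed, if the process is selected at $l$, then changing the signs of $\xi_l,\dots,\xi_{t-1}$ preserves $D_l$ and negates $D_t$. If it is not selected at $l$, then $D_l=0$.

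Let $E_{t,i},D_{t,i}$ be the copy of (14) that has the type of column $i$ and is driven by $\xi_k=(g_k)_i$. These copies are independent. We claim that, in Euclidean norm,
$$z^t=n^{-1/2}(E_{t,i})_i+o(1),\qquad x^t=n^{-1/2}(D_{t,i})_i+o(1). \tag{16}$$

For $t=0$, Lemma 4 and $\chi=s(1-sq)/q$ give $z^0=qh_0+o(1)$. Suppose the claim holds before iteration $t$. Under the gap rule, the quantile in (14) is unique and carries no atom. The selected set therefore differs from the one prescribed by (14) in $o(n)$ indices. By uniform integrability, these indices carry $o(1)$ of the squared norm. Under the sequential rule the two sets coincide. This proves the claim for $x^t$.

By (15) and the law of large numbers, $x^1,\dots,x^t$ are asymptotically orthogonal, with $\|x^k\|\to\sigma_k/q>0$. Hence $x^t=\|x^t\|v_t+o(1)$ and $\tilde u=(\|x^t\|+o(1))u_t$. Lemma 4 now gives
$$A^\top\tilde u=x^t+s\|x^t\|h_t+o(1).$$
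Since $1-sq+\lambda=\chi$ and $s(1-sq)=q\chi$, the update yields
$$z^t=z^{t-1}-x^t-q\|x^t\|h_t+o(1). \tag{17}$$
This proves (16).

Let $\alpha^t=\sum_{k\le t}x^k$ be the iterate at which we stop, and put $y=V^\top\alpha^t$. Summing (17) gives
$$\alpha^t+z^t=H(qe_0-qy)+o(1).$$
With $p=H^\top\alpha^t$, it follows that
$$p+qy-qe_0=-H^\top z^t+o(1),\qquad \alpha^t-Hp=-(I-HH^\top)z^t+o(1).$$
Lemma 5 therefore gives
$$2\big(\mathcal O(\alpha^t)-\mathcal O^\star\big)\le(s/q+\chi)\,\mathbb EE_t^2+o(1). \tag{18}$$

### D.2 Convergence of the Recursion

Let $\tau$ and $a_\star$ correspond to the rule used, and fix $a\in(0,a_\star)$. We have $a/\tau(a)<1+\beta$ and $\nu+(1-\nu)(1+\beta)=q^{-2}$. So every $\nu'<\nu$ close enough to $\nu$ satisfies
$$q^2\Big[\nu'+(1-\nu')\frac a{\tau(a)}\Big]<1. \tag{19}$$
We show that, for arbitrarily small $\Delta$, there is a choice of $\delta$ with
$$\delta\le\Delta/\tau(a)\qquad\text{and}\qquad\mathbb EE_t^2=O(e^{-t\Delta}). \tag{20}$$

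**Sequential rule.** Take $\delta=1/K$ and $\Delta=\tau_{\rm ob}(a)/K$. With $\sigma_t=0$ for $t<0$, recursion (14) reads
$$\sigma_t^2=q^2\Big[\nu'\sigma_{t-1}^2+\frac{1-\nu'}K\sum_{l=1}^K\sigma_{t-l}^2\Big].$$
We have $K^{-1}\sum_{l=1}^Ke^{l\Delta}\le e^\Delta a/\tau_{\rm ob}(a)$. For large $K$, induction and (19) give $\sigma_t^2\le q^2e^{-t\Delta}$. Since $\mathbb EE_t^2\le\sum_{l=0}^{K-1}\sigma_{t-l}^2$, this proves (20).

**Gap rule.** Let $T$ be the first time at which the chain (4) has $Z_T^2\ge a$, and take $\delta=1/\mathbb ET$. The first identity in (5) gives $\delta\le\Delta/\tau_{\rm ad}(a)$.

The overshoot vanishes as $\Delta\to0$. To see this, note that $|Z_T|\le e^{\Delta/2}\sqrt a+\sqrt{e^\Delta-1}\,|\xi_T|$. Wald's identity gives $\mathbb E\xi_T^4\le3\,\mathbb ET$, and (5) gives $(e^\Delta-1)\mathbb ET\le\mathbb EZ_T^2$. Thus
$$(\mathbb EZ_T^2)^{1/2}\le e^{\Delta/2}\sqrt a+\big(3(e^\Delta-1)\,\mathbb EZ_T^2\big)^{1/4},$$
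so $\mathbb EZ_T^2\to a$. For small $\Delta$, (19) now implies
$$q^2e^\Delta\Big[\nu'+(1-\nu')\frac{\delta\,\mathbb EZ_T^2}{e^\Delta-1}\Big]\le1. \tag{21}$$

Let $\bar Z$ have the law $\delta\sum_{t\ge0}\Pr[Z_t\in\cdot\,,\ t<T]$. This law is symmetric and unimodal, since scaling, Gaussian convolution and restriction to a centered interval preserve that property. For an independent standard normal $\xi$, the variable
$$Z'=e^{\Delta/2}\bar Z+\sqrt{e^\Delta-1}\,\xi$$
has the law $\delta\sum_{t\ge1}\Pr[Z_t\in\cdot\,,\ t\le T]$. Consequently $\Pr[Z'^2\ge a]=\delta$. Setting this top $\delta$-fraction of $Z'$ to zero gives back the law of $\bar Z$, and removes second moment $\delta\,\mathbb EZ_T^2$.

Write $X\preceq X'$ if $|X|$ is stochastically at most $|X'|$. We use two facts.

(a) Suppose $X\preceq X'$ have continuous laws, and set the top $\delta$-fraction of each, by absolute value, to zero. The order is preserved, and the second moment removed from $X$ is at most that removed from $X'$. This follows by coupling quantiles.

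(b) Suppose $X\preceq X'$, where $X'$ is symmetric and unimodal, and $\sigma\le\sigma'$. Then $X+\sigma\xi\preceq X'+\sigma'\xi$. Indeed, $\Pr[|x+\sigma\xi|>y]$ increases with $|x|$, which gives $X+\sigma\xi\preceq X'+\sigma\xi$. The latter variable is symmetric and unimodal, so further independent noise cannot increase its mass on a centered interval.

Put $c_t^2=q^2e^{-t\Delta}/(e^\Delta-1)$. We prove by induction that $\sigma_t^2\le q^2e^{-t\Delta}$, and that $E_t\preceq c_tZ'$ for the unpinned type. The case $t=0$ follows from (b) with $X=0$.

A pinned $E_t$ has variance $\sigma_t^2$. So (a) and (21) give
$$\sigma_{t+1}^2\le q^2\big[\nu'\sigma_t^2+(1-\nu')c_t^2\,\delta\,\mathbb EZ_T^2\big]\le q^2e^{-(t+1)\Delta}.$$
For the unpinned type, (a) also gives $E_t-D_{t+1}\preceq c_t\bar Z$. By (b),
$$E_{t+1}\preceq c_t\bar Z+qe^{-(t+1)\Delta/2}\xi=c_{t+1}Z' .$$
This completes the induction and proves (20).

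### D.3 Counting Loads

Take $\Delta$ small enough that $\nu'+\delta<\nu$. The resident sets then fit on $\mathcal B$ for large $n$. By (18) and (20), $\Delta^{-1}\log(1/\varepsilon)+O(1)$ iterations give accuracy $\varepsilon$ with probability tending to one.

After the pinned set has been loaded, each iteration loads at most $\delta(1-\nu')n+O(1)$ columns. Hence
$$\frac Ln\le\frac{1-\nu'}{\tau(a)}\log(1/\varepsilon)+O(1).$$
Choosing $a$ close to $a_\star$ and $\nu'$ close to $\nu$ makes the coefficient smaller than $c$. ∎

## E Proof of Corollary 3

Recall that $D(x)=x\tau_{\rm ad}'(x^2)$ solves $D'+xD=1$ with $D(0)=0$. For $D_1(x)=x/(1+x^2)$ and $D_3(x)=3x/(3+x^2)$, direct calculation gives, for $x>0$,
$$D_1'+xD_1=1-\frac{2x^2}{(1+x^2)^2}<1,\qquad D_3'+xD_3=1+\frac{2x^4}{(3+x^2)^2}>1 .$$
Multiplying by $e^{x^2/2}$ and integrating shows that $D_1<D<D_3$. Hence
$$\tau_{\rm ob}(a)<\tau_{\rm ad}(a)<3\,\tau_{\rm ob}(a/3)\qquad(a>0).$$
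Since $a/\tau_{\rm ob}(a)$ is increasing, (3) gives $a_{\rm ad}/3<a_{\rm ob}<a_{\rm ad}$. By (3) again, $C_{\rm ob}/C_{\rm ad}=a_{\rm ad}/a_{\rm ob}\in(1,3)$.

The number $u=\tau_{\rm ob}(a_{\rm ob})$ satisfies $1+\beta=(e^u-1)/u>1+u/2$. Therefore
$$C_{\rm ad}>\frac{C_{\rm ob}}3>\frac{1-\nu}{6\beta}=c_0,$$
where we used $\beta_0=4\sqrt\kappa/(\sqrt\kappa-1)^2$.

As $\kappa\to\infty$ with $\nu$ fixed, $\beta\to0$. The expansions $\tau_{\rm ad}(a)=a-a^2/6+O(a^3)$ and $\tau_{\rm ob}(a)=a-a^2/2+O(a^3)$ give $a_{\rm ad}\sim6\beta$ and $a_{\rm ob}\sim2\beta$. This proves both limits.

Finally, a round loads at most $m$ columns, so the bound on rounds follows from Theorem 1 with $c=c_0$. ∎
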